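# On the continuous dependence of Nash equilibria in obstacle-constrained games and their selection by penalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex Nash equilibrium problems governed by the obstacle problem are considered. Their first-order systems contain one capacitary measure per player, whereas limits of the penalty method have a measure common to all players. We ask whether this method can miss an equilibrium that depends continuously on the load. We assume compact control operators, bounded admissible sets, convex isotone $C^1$ state costs and strongly convex control costs. In dimension $d\ge2$ the answer is no: every branch of equilibria that is continuous on an open subset of $H^{-1}(\Omega)$ is, at each load, a limit of penalized equilibria. In dimension one this is false. For $d\geq 2$ we also identify the equilibria with a common measure as the limits of strictly complementary ones under vanishing perturbations of the load, and we exhibit three classes of games with exactly one continuous branch.

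## 1 Introduction

Nash games whose players act on a common variational inequality are non-smooth, and penalization is a standard way to treat them. Smoothing a game may, however, discard most of its equilibria. Nash observed this for the demand game [Nas53], and the penalization of a shared constraint is tied to Rosen's variational equilibria [Ros65, HSK15]. It is therefore important to know what is lost.

We study this for the games introduced by Hintermüller and Stengl [HS20]. Given a load $f\in H^{-1}(\Omega)$, player $\nu\in\{1,\dots,N\}$ solves
$$
\text{minimize } J^1_\nu(y)+J^2_\nu(u_\nu)\ \text{ over } u_\nu\in U^\nu_{\rm ad},\quad\text{subject to } y=S\Big(f+\sum_{\kappa=1}^N B_\kappa u_\kappa\Big),\tag{$P_\nu$}
$$
where $S$ is the solution operator of the obstacle problem. Since $S$ is convex with respect to the pointwise order, $(P_\nu)$ is convex when $J^2_\nu$ is convex and $J^1_\nu$ is convex and isotone. Equilibria are then characterized by a system in which the adjoint equation of player $\nu$ contains a capacitary measure $m_\nu$. Limits of the penalty method satisfy this system with $m_1=\dots=m_N$ [HS20, Lemma 34]. Whether other equilibria exist was left open there.

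They do exist, even infinitely many for a single load (Example 11). This raises the question of the present work: *can the penalty method miss an equilibrium that depends continuously on the load?* We show that it cannot if $d\ge2$, the state costs are $C^1$, the control costs are strongly convex, the $B_\nu$ are compact and the admissible sets are bounded. Continuity is required on an open subset of $H^{-1}(\Omega)$. The equilibrium need not be isolated, and neither monotonicity of the game nor strict complementarity is assumed. Together with [HS20] this gives the chain
$$
\text{on a continuous branch}\ \Rightarrow\ \text{limit of the penalty method}\ \Rightarrow\ \text{common measure}\ \Rightarrow\ \text{equilibrium}.
$$
None of these implications can be reversed, and the first one fails for $d=1$. For $d\geq2$ the common measure is thus forced by the unpenalized game as soon as one asks for continuous dependence on the load.

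The closest earlier results, apart from [HS20], concern a fixed argument of $S$. For continuous obstacles and states, Rauls and Wachsmuth [RW20, Theorem 5.6] describe the strong-weak Bouligand differential of $S$ by capacitary measures. Alphonse and Wachsmuth [AW24] show that derivatives of penalized operators accumulate in this differential. In a game the argument of $S$ reacts to every perturbation of the load, and we handle this feedback by a fixed point argument. It uses the convex set of torsion functions of Dal Maso and Garroni [DMG94] and the perforated domains of Cioranescu and Murat [CM82] and Dal Maso and Malusa [DMM95], which we make depend continuously on the measure to be approximated. The selection of equilibria by perturbing the data goes back to [WJ62, Har73, KM86] in the theory of finite games.

Section 2 fixes the setting. In Section 3 we construct small loads that single out a prescribed subgradient. The main theorems are proved in Section 4. Section 5 treats games with exactly one continuous branch and gives the counterexamples.

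## 2 Notation and Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded domain, with $d\ge2$ except in Example 13. We equip $Y:=H_0^1(\Omega)$ with $\|v\|:=\|\nabla v\|_{L^2}$ and $Y^*=H^{-1}(\Omega)$ with the dual norm $\|\cdot\|_*$. Let $K:=\{v\in Y:v\ge0\}$. Elements of the dual cone $K^+$ are identified with Radon measures, and Sobolev functions with their quasi-continuous representatives. We put $G:=(-\Delta)^{-1}$ and $\tau:=G1$, so that $\|v\|_{L^1}\le\|\tau\|\,\|v\|$.

### 2.1 The Obstacle Problem and Capacitary Measures

Fix $\psi\in H^1(\Omega)$ with $\psi^+\in Y$. For $w\in Y^*$ let $y=S(w)$ minimize $\frac12\|y\|^2-\langle w,y\rangle$ over $\{y\in Y:y\ge\psi\}$, and let $\xi:=-\Delta y-w\in K^+$. The active set is $\mathcal A(w):=\{y=\psi\}$, and the strictly active set $\mathcal A_s(w)$ is the fine support of $\xi$.

The operator $S$ is 1-Lipschitz and $K$-convex, that is, $\langle g,S(\cdot)\rangle$ is convex for all $g\in K^+$. By [HS20, Corollary 27], $p\in\partial\langle g,S\rangle(w)$ holds if and only if
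$$
p\in K,\qquad\langle\xi,p\rangle=0,\qquad g+\Delta p\in K^+\text{ is concentrated on }\mathcal A(w).\tag{1}
$$

Let $\mathcal M_0$ be the set of capacitary measures [HS20, Definition 22]. For $m\in\mathcal M_0$ and $g\in Y^*$ let $T_mg\in Y\cap L^2_m$ be the weak solution of $-\Delta p+mp=g$. The operator $T_m$ is self-adjoint, preserves positivity and has norm at most one. Let $\mathcal M(w)$ consist of those $m$ that vanish off $\mathcal A(w)$ and equal $+\infty$ on $\mathcal A_s(w)$. By [HS20, Lemma 31],
$$
\partial\langle g,S\rangle(w)=\{T_mg:m\in\mathcal M(w)\}\qquad\text{for }g\in K^+.\tag{2}
$$

Set
$$
\mu_p:=1+\Delta p,\qquad\mathcal P:=\{p\in K:\mu_p\in K^+\}.
$$
Every $p\in\mathcal P$ satisfies $0\le p\le\tau$ and $\|p\|^2\le\int p\,dx$, and hence $\|\mu_p\|_*=\|\tau-p\|\le\|\tau\|$. We equip $\mathcal P$ with the $L^1$-metric. It induces the weak topology of $Y$ and makes $\mathcal P$ a compact convex set.

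**Lemma 1** ([DMG94]; cf. [RW20, Section 3]). *The map $m\mapsto T_m1$ is a bijection from $\mathcal M_0$ onto $\mathcal P$. If $T_{m_n}1\to T_m1$ in $\mathcal P$, then $T_{m_n}g\rightharpoonup T_mg$ for all $g\in Y^*$.*

We write $T[p]:=T_m$ if $p=T_m1$, and we define the convex function
$$
\sigma(w):=\int_\Omega S(w)\,dx .
$$
By (2) and Lemma 1, $m\in\mathcal M(w)$ is equivalent to $T_m1\in\partial\sigma(w)$.

For $p\in\mathcal P$ let $\Psi(p):=-\int\psi\,d\mu_p\in(-\infty,\infty]$. Since $\sigma(w)=\langle\mu_p-\Delta p,y\rangle$, we have
$$
\Gamma(w,p):=\sigma(w)-\langle w,p\rangle+\Psi(p)=\int(y-\psi)\,d\mu_p+\langle\xi,p\rangle\ \ge0 .\tag{3}
$$
Thus (1) gives $\partial\sigma(w)=\{p\in\mathcal P:\Gamma(w,p)=0\}$. The map $\partial\sigma:Y^*\rightrightarrows\mathcal P$ has a closed graph and is therefore upper semi-continuous.

We call $w$ *strictly complementary* if $\mathcal A(w)=\mathcal A_s(w)$ up to a set of capacity zero. These are the points of Gâteaux differentiability of $S$ [RW20, Lemma 2.6], and they are dense in $Y^*$ [Mig76]. At such points $\partial\sigma(w)$ is a singleton.

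### 2.2 The Game and its Penalization

The following is in force throughout.

**Assumption 2.** For $\nu=1,\dots,N$:

(i) $U_\nu$ is a Hilbert space, and $U_{\rm ad}^\nu\subset U_\nu$ is non-empty, bounded, closed and convex.

(ii) $B_\nu\in\mathcal L(U_\nu,Y^*)$ is compact.

(iii) $J_\nu^1:Y\to\mathbb R$ is convex, $K$-isotone and continuously differentiable.

(iv) $J_\nu^2:U_\nu\to\mathbb R$ is continuous and strongly convex.

We write $U:=\prod U_\nu$, $U_{\rm ad}:=\prod U^\nu_{\rm ad}$ and $Bu:=\sum B_\nu u_\nu$. The set $X:=B(U_{\rm ad})\subset Y^*$ is compact and convex.

Let $R_\nu(q)$ minimize $J_\nu^2(v)+\langle B_\nu v,q\rangle$ over $v\in U^\nu_{\rm ad}$. This is a Lipschitz function of $B_\nu^*q$. By Lemma 1 and the compactness of $B_\nu^*$, the map
$$
\mathcal R:Y\times\mathcal P^N\to U_{\rm ad},\qquad\mathcal R(y;p_1,\dots,p_N):=\big(R_\nu(T[p_\nu]DJ_\nu^1(y))\big)_{\nu=1}^N,
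$$
is continuous into the norm topology. We abbreviate $\mathcal R(y;p):=\mathcal R(y;p,\dots,p)$.

Let $\mathcal E(f)$ be the set of Nash equilibria for the load $f$. With $w:=f+Bu$, the first-order system of [HS20, Lemma 33] reads
$$
u\in\mathcal E(f)\iff u=\mathcal R(S(w);p_1,\dots,p_N)\ \text{ for some }p_1,\dots,p_N\in\partial\sigma(w).\tag{4}
$$
We say that $u$ has a *common measure*, and write $u\in\mathcal E_c(f)$, if one can take $p_1=\dots=p_N$. This is system (16) of [HS20]. An equilibrium is called strictly complementary if $w$ is.

Let $\pi\in C^2(\mathbb R)$ be such that $\pi'$ is convex and vanishes exactly on $(-\infty,0]$, and $\pi''$ is bounded. The penalty function of [HS20] is an example. For $\gamma>0$ let $y=S_\gamma(w)\in Y$ solve
$$
-\Delta y-\gamma\pi'(\psi-y)=w .
$$
The operator $S_\gamma$ is 1-Lipschitz, $K$-convex and Gâteaux differentiable, with $S_\gamma'(w)=T_m$ for $m=\gamma\pi''(\psi-y)\,dx$. Moreover, $S_\gamma(w)\to S(w)$ in $Y$ as $\gamma\to\infty$; see [HS20, Theorem 5 and the proof of Lemma 34]. By the Lipschitz bound, this convergence is uniform on compact sets.

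Put $\sigma_\gamma(w):=\int S_\gamma(w)\,dx$ and $p_\gamma(w):=S_\gamma'(w)1$. As the gradient of the continuous convex function $\sigma_\gamma$, the map $p_\gamma:Y^*\to\mathcal P$ is continuous. The equilibria of the game with $S_\gamma$ in place of $S$ form a set $\mathcal E_\gamma(f)$, and by convexity
$$
u\in\mathcal E_\gamma(f)\iff u=\mathcal R_\gamma(f+Bu),\qquad\text{where }\mathcal R_\gamma(w):=\mathcal R(S_\gamma(w);p_\gamma(w)).\tag{5}
$$

Part (iii) of the next lemma is essentially [HS20, Lemma 34].

**Lemma 3.**

*(i) $\Gamma(w,p_\gamma(w))\le\sigma(w)-\sigma_\gamma(w)$.*

*(ii) If $w_n\to w$ and $\gamma_n\to\infty$, then all accumulation points of $p_{\gamma_n}(w_n)$ lie in $\partial\sigma(w)$.*

*(iii) Let $f_n\to f$. Suppose that either $u_n\in\mathcal E_{\gamma_n}(f_n)$ with $\gamma_n\to\infty$, or $u_n\in\mathcal E_c(f_n)$. Then a subsequence converges in $U$ to an element of $\mathcal E_c(f)$.*

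*(iv) The sets $\mathcal E_\gamma(f)$ and $\mathcal E_c(f)$ are non-empty.*

*Proof.* (i) Let $y=S_\gamma(w)$, $t=\psi-y$ and $p=p_\gamma(w)$. Then $\mu_p=\gamma\pi''(t)p$, and
$$
\Psi(p)=-\langle\mu_p,y\rangle-\int t\,d\mu_p=\langle w,p\rangle-\sigma_\gamma(w)+\gamma\int\big(\pi'(t)-t\pi''(t)\big)p\,dx .
$$
The integrand is non-positive, because $\pi'$ is convex and $\pi'(0)=0$.

(ii) Pass to the limit in the subgradient inequality of $\sigma_{\gamma_n}$.

(iii) Along a subsequence, $w_n:=f_n+Bu_n$ converges to some $w$, and the associated elements of $\mathcal P$ converge to some $p$. By (ii), or by the closedness of the graph, $p\in\partial\sigma(w)$. Hence $u_n\to u:=\mathcal R(S(w);p)$, and $w=f+Bu$.

(iv) Apply Schauder's theorem to $v\mapsto B\mathcal R_\gamma(f+v)$ on $X$, and then use (iii). ∎

## 3 Selection of Subgradients by Small Loads

Given an approximate subgradient $p$ of $\sigma$ at $w$, we look for a small load that moves the whole subdifferential close to $p$. This load has to depend continuously on $p$ and must not depend on $w$. We start with those $q\in\mathcal P$ that satisfy $\|q\|^2=\int q\,dx$, as torsion functions of open sets do.

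**Lemma 4.** *Let $q\in\mathcal P$ satisfy $\|q\|^2=\int q\,dx$, and put $\ell(q):=-2\Delta q-1$. Then $\|\ell(q)\|_*=\|\tau\|$. For all $w\in Y^*$, $t>0$ and $p\in\partial\sigma(w+t\ell(q))$ we have*
$$
t\|p-q\|^2\le\Gamma(w,q).
$$

*Proof.* First,
$$
\|\ell(q)\|_*^2=\|2q-\tau\|^2=4\|q\|^2-4\int q\,dx+\|\tau\|^2=\|\tau\|^2.
$$
By (3), $p$ maximizes $\langle w+t\ell(q),\cdot\rangle-\Psi$ over $\mathcal P$. Comparing with $q$ and using (3) once more, we get
$$
t\langle\ell(q),q-p\rangle\le\langle w,p\rangle-\Psi(p)-\langle w,q\rangle+\Psi(q)\le\Gamma(w,q).
$$
Finally, $\int p\,dx\ge\|p\|^2$ gives
$$
\langle\ell(q),q-p\rangle=\|q\|^2-2(q,p)_Y+\int p\,dx\ge\|q-p\|^2 .\qquad∎
$$

The dimension enters through the next lemma.

**Lemma 5.** *Let $W\subset Y^*$ be compact and $\eta>0$. There is a map $P:\mathcal P\to\mathcal P$, continuous into the norm topology of $Y$, such that for all $p\in\mathcal P$ and $w\in W$*
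$$
\|P(p)\|^2=\int P(p)\,dx,\qquad\|P(p)-p\|_{L^1}\le\eta,\qquad\Gamma(w,P(p))\le\Gamma(w,p)+\eta .
$$

*Proof.* Write $\psi=\psi_0-H$ with $\psi_0\in Y$ and $H$ harmonic. Since $\psi^+\in Y$, we have $H\ge0$. The function $\Gamma(w,p)-\int H\,d\mu_p$, understood as $\sigma(w)-\langle w,p\rangle-\langle\mu_p,\psi_0\rangle$, is uniformly continuous on $W\times\mathcal P$. After decreasing $\eta$, it therefore suffices to replace the third property by
$$
\int H\,d\mu_{P(p)}\le\int H\,d\mu_p+\eta .\tag{6}
$$

*Step 1: Smoothing.* Take $\theta\in(0,1)$ and $\phi,\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1-\theta$ and $\chi=1-\theta$ on $\operatorname{supp}\phi$. Let $\rho_\delta\geq0$ be a radial mollifier of radius $\delta<\operatorname{dist}(\operatorname{supp}\chi,\partial\Omega)$, and define
$$
\tilde\mu:=\rho_\delta*(\chi\mu_p),\qquad\tilde p:=G(1-\tilde\mu).
$$
For $0\le g\in C_c^\infty(\Omega)$ the function $Gg$ is non-negative and superharmonic, so
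$$
\langle g,G\tilde\mu\rangle=\int\chi\,(\rho_\delta*Gg)\,d\mu_p\le(1-\theta)\langle g,G\mu_p\rangle .
$$
Since $G\mu_p=\tau-p$, this gives $\tilde p\ge\theta\tau+(1-\theta)p\ge p$. In particular $\tilde p\in\mathcal P$.

On $\operatorname{supp}\chi$ we have $\tau-\rho_\delta*\tau\le\delta^2$. Hence $\tau-\chi(\rho_\delta*\tau)\le\theta\tau+|\tau-\phi|+\delta^2\chi$, and
$$
\|\tilde p-p\|_{L^1}=\langle\mu_p,\tau-\chi(\rho_\delta*\tau)\rangle\le\|\tau\|\big(\theta\|\tau\|+\|\tau-\phi\|+\delta^2\|\chi\|\big).
$$
We fix $\theta$ and $\phi$, then $\chi$ and $\delta$, so that the right-hand side is at most $\eta/2$. The mean value property yields
$$
\int H\tilde\mu\,dx=\int\chi H\,d\mu_p\le\int H\,d\mu_p.\tag{7}
$$

Now $\tilde p=T_{\tilde m}1$ for the continuous density $\tilde m:=\tilde\mu/\tilde p$. Its support lies in a compact set $F\subset\Omega$ independent of $p$. The maps $p\mapsto\tilde\mu$ and $p\mapsto\tilde p$ are continuous for the supremum norm. Since $\tilde p\ge\theta\tau$, so is $p\mapsto\tilde m$.

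*Step 2: Perforation.* Tile $\mathbb R^d$ by cubes $Q$ of side $h$ with centres $x_Q$. For small $h$, all cubes meeting $F$ lie in a fixed compact set $F'\subset\Omega$. Let $b_Q$ be the closed ball centred at $x_Q$ whose capacity relative to the inscribed ball of $Q$ is $\tilde m(x_Q)h^d$, and let $b_Q$ be empty if this number is zero. Because $d\ge2$, this capacity is an increasing homeomorphism from the radii in $(0,h/2)$ onto $(0,\infty)$. So the radii are well defined and depend continuously on $p$.

Let $P_h(p)$ solve $-\Delta q=1$ in $H_0^1(\Omega\setminus\b.igcup_Q b_Q)$, extended by zero. Then $P_h(p)\in\mathcal P$, the measure $\mu_{P_h(p)}$ is supported in $F'$, and $\|P_h(p)\|^2=\int P_h(p)\,dx$.

The solution is monotone in the radii. It is also continuous along monotone sequences of radii, because points have capacity zero and a function vanishing in an open ball vanishes quasi-everywhere on its closure. By comparison, $P_h:\mathcal P\to\mathcal P$ is continuous. The energy identity improves this to continuity in the norm of $Y$.

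*Step 3: Uniform convergence.* We claim that $\sup_{p}\|P_h(p)-\tilde p\|_{L^1}\to0$ as $h\to0$. By compactness it suffices to consider $h_n\to0$, $p_n\to p$ and $q_n:=P_{h_n}(p_n)\to q$ in $\mathcal P$, and to show that $q=\tilde p$. We follow [CM82].

Let $c_n$ be the sum of the capacitary potentials of the balls $b_Q$ in the inscribed balls. Then $\|c_n\|^2=\sum_Q\tilde m_n(x_Q)h_n^d$ is bounded, and Poincaré's inequality gives $\|c_n\|_{L^2}\le Ch_n$. Hence $c_n\rightharpoonup0$.

Let $\lambda_n$ be the measure that distributes the mass $\tilde m_n(x_Q)h_n^d$ uniformly over the inscribed sphere of each $Q$. Then $(c_n,v)_Y=-\langle\lambda_n,v\rangle$ for every $v\in Y$ vanishing on all $b_Q$. The scaled trace and Poincaré inequalities in the cubes give
$$
\Big|\langle\lambda_n,v\rangle-\sum_Q\tilde m_n(x_Q)\int_Qv\,dx\Big|\le C\sum_{Q\subset F'}h_n^{1+d/2}\|\nabla v\|_{L^2(Q)}\le Ch_n\|v\|
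$$
for all $v\in Y$. Since $\tilde m_n\to\tilde m$ uniformly, it follows that $\lambda_n\to\tilde m$ in $Y^*$.

Testing the equation of $q_n$ with $\varphi(1-c_n)$, where $\varphi\in C_c^\infty(\Omega)$, we obtain
$$
\int\varphi(1-c_n)\,dx=\int(1-c_n)\nabla q_n\cdot\nabla\varphi\,dx+\int q_n\nabla\varphi\cdot\nabla c_n\,dx+\langle\lambda_n,\varphi q_n\rangle .
$$
In the limit this becomes $-\Delta q+\tilde mq=1$. So $q=\tilde p$, which proves the claim.

Finally, let $\zeta\in C_c^\infty(\Omega)$ equal one on $F'$. If $\mu_q$ is supported in $F'$, then $\int H\,d\mu_q=\langle\mu_q,\zeta H\rangle$, and the right-hand side is uniformly continuous in $q\in\mathcal P$. In view of (7), the map $P:=P_h$ satisfies (6) and the $L^1$-estimate for small $h$. ∎

Combining the two lemmas gives the required loads.

**Proposition 6.** *Let $W\subset Y^*$ be compact and $\epsilon>0$. There is a continuous map $e:\mathcal P\to Y^*$ with $\|e(p)\|_*=\epsilon$ and the following property. If $w\in W$ and $p\in\mathcal P$ satisfy $\Gamma(w,p)\le\big(\epsilon/(2\|\tau\|)\big)^3$, then*
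$$
\|q-p\|_{L^1}\le\epsilon\qquad\text{for all }q\in\partial\sigma(w+e(p)).
$$

*Proof.* Put $\delta:=(\epsilon/(2\|\tau\|))^3$ and $t:=\epsilon/\|\tau\|$. Take $P$ from Lemma 5 with $\eta=\min(\delta,\epsilon/2)$, and let $e(p):=t\ell(P(p))$. Lemma 4 gives
$$
\|q-P(p)\|^2\le\frac{2\delta}t=\frac{\epsilon^2}{4\|\tau\|^2}.
$$
Hence $\|q-P(p)\|_{L^1}\le\epsilon/2$, and the triangle inequality completes the proof. ∎

## 4 Continuous Branches of Equilibria

**Definition 7.** A *continuous branch* is a continuous map $\Phi:O\to U$, defined on a non-empty open set $O\subset H^{-1}(\Omega)$, such that $\Phi(f)\in\mathcal E(f)$ for all $f\in O$.

No continuity of the adjoint states or of the measures is required. We can now state the main result.

**Theorem 8.** *Let $d\ge2$, let Assumption 2 hold, and let $\Phi:O\to U$ be a continuous branch. For every $f\in O$ there exist $u_\gamma\in\mathcal E_\gamma(f)$ such that*
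$$
u_\gamma\to\Phi(f)\quad\text{in }U\text{ as }\gamma\to\infty .
$$
*In particular, $\Phi(f)$ has a common measure for every $f\in O$.*

*Proof.* We construct the penalized equilibrium together with an auxiliary load $f'$. The latter is chosen so that, at the equilibrium $\Phi(f')$, all players have to use almost the measure of the penalized problem.

*Step 1: A fixed point.* Choose $r>0$ such that the closed ball of radius $2r$ around $f$ lies in $O$. Define the compact convex sets
$$
X_r:=\{a\in X-X:\|a\|_*\le r\},\qquad W:=f+X_r+X .
$$
Since $X-X$ is convex and contains zero, the radial retraction $\varrho$ onto the ball of radius $r$ maps it into $X_r$. Put
$$
\epsilon_\gamma:=2\|\tau\|\Big(\max_W|\sigma-\sigma_\gamma|+\frac1\gamma\Big)^{1/3}.
$$
Then $\epsilon_\gamma\to0$, and we only consider $\gamma$ with $\epsilon_\gamma\le r$. Let $e_\gamma$ be the map of Proposition 6 for $W$ and $\epsilon_\gamma$.

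To $(a,v)\in X_r\times X$ we associate
$$
w:=f+a+v\in W,\qquad f':=f+a+e_\gamma(p_\gamma(w))\in O .
$$
The map
$$
(a,v)\mapsto\big(\varrho(B\mathcal R_\gamma(w)-v),\ B\Phi(f')\big)
$$
is continuous and sends $X_r\times X$ into itself. By Schauder's theorem it has a fixed point $(a_\gamma,v_\gamma)$. Denote the associated points by $w_\gamma$ and $f'_\gamma$, and set
$$
\bar p_\gamma:=p_\gamma(w_\gamma),\qquad u_\gamma:=\mathcal R_\gamma(w_\gamma)=\mathcal R(S_\gamma(w_\gamma);\bar p_\gamma).
$$

*Step 2: Comparison with the branch.* Since $v_\gamma=B\Phi(f'_\gamma)$, we have
$$
w'_\gamma:=f'_\gamma+B\Phi(f'_\gamma)=w_\gamma+e_\gamma(\bar p_\gamma).
$$
By (4) there are $q_{\gamma,1},\dots,q_{\gamma,N}\in\partial\sigma(w'_\gamma)$ with
$$
\Phi(f'_\gamma)=\mathcal R(S(w'_\gamma);q_{\gamma,1},\dots,q_{\gamma,N}).
$$
Lemma 3(i) and the choice of $\epsilon_\gamma$ allow us to apply Proposition 6 to $(w_\gamma,\bar p_\gamma)$. Therefore
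$$
\|q_{\gamma,\nu}-\bar p_\gamma\|_{L^1}\le\epsilon_\gamma\qquad\text{for }\nu=1,\dots,N.
$$

Every sequence $\gamma\to\infty$ has a subsequence along which $w_\gamma\to w$ in $W$ and $\bar p_\gamma\to p$ in $\mathcal P$. Along it, $S_\gamma(w_\gamma)$ and $S(w'_\gamma)$ tend to $S(w)$, and all $q_{\gamma,\nu}$ tend to $p$. Both $u_\gamma$ and $\Phi(f'_\gamma)$ then converge to $\mathcal R(S(w);p)$. Consequently
$$
u_\gamma-\Phi(f'_\gamma)\to0\qquad\text{as }\gamma\to\infty.\tag{8}
$$

*Step 3: Conclusion.* By (8) we have $Bu_\gamma-v_\gamma\to0$. For large $\gamma$ the retraction therefore acts as the identity, so $a_\gamma=Bu_\gamma-v_\gamma\to0$. It follows that $w_\gamma=f+Bu_\gamma$, and (5) gives $u_\gamma\in\mathcal E_\gamma(f)$.

Moreover, $\|f'_\gamma-f\|_*\le\|a_\gamma\|_*+\epsilon_\gamma\to0$. The continuity of $\Phi$ and (8) yield $u_\gamma\to\Phi(f)$. The last assertion follows from Lemma 3(iii). ∎

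The load of the penalized games in Theorem 8 is exactly $f$. If it is allowed to vary, one obtains a characterization of the common measure. Statement (ii) below is an analogue of Harsanyi's purification [Har73]. Under the continuity assumptions of [RW20], the implication (i)⇒(ii) can also be deduced from Theorem 5.6 of that work.

**Theorem 9.** *Let $d\ge2$ and let Assumption 2 hold. For $f\in Y^*$ and $u\in U_{\rm ad}$ the following are equivalent.*

*(i) $u\in\mathcal E_c(f)$.*

*(ii) There are $f_n\to f$ and strictly complementary $u_n\in\mathcal E(f_n)$ with $u_n\to u$.*

*(iii) There are $f_n\to f$, $\gamma_n\to\infty$ and $u_n\in\mathcal E_{\gamma_n}(f_n)$ with $u_n\to u$.*

*Proof.* (i)⇒(ii). Let $u=\mathcal R(S(w);p)$ with $w=f+Bu$ and $p\in\partial\sigma(w)$. Proposition 6 provides points at distance $1/n$ from $w$ at which $\partial\sigma$ lies within $1/n$ of $p$. By upper semi-continuity and density, there are strictly complementary $w_n\to w$ with $\partial\sigma(w_n)=\{p_n\}$ and $p_n\to p$. Take $u_n:=\mathcal R(S(w_n);p_n)$ and $f_n:=w_n-Bu_n$.

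(ii)⇒(iii). Let $w_n:=f_n+Bu_n$. Since $\partial\sigma(w_n)$ is a singleton, Lemma 3(ii) gives $\mathcal R_\gamma(w_n)\to u_n$ as $\gamma\to\infty$. Choose $\gamma_n\ge n$ such that $\hat u_n:=\mathcal R_{\gamma_n}(w_n)$ lies within $1/n$ of $u_n$. Then $\hat u_n\in\mathcal E_{\gamma_n}(w_n-B\hat u_n)$, and these loads tend to $f$.

(iii)⇒(i) is Lemma 3(iii). ∎

## 5 Applications

### 5.1 Games with Exactly One Continuous Branch

Theorem 8 does not assert that a continuous branch exists. In the following games it exists and is unique.

**Theorem 10.** *Let $d\ge2$, let Assumption 2 hold, and suppose that one of the following applies.*

*(a) Shared actuator: all $B_\nu$ equal one operator $B_0$ with dense range, $J_\nu^2=\frac{\alpha_\nu}2\|\cdot\|^2$, each $J_\nu^1$ is $L$-Lipschitz, and $U^\nu_{\rm ad}$ contains the ball of radius $L\|B_0\|/\alpha_\nu$ around zero.*

*(b) Proportional state costs: $J_\nu^1=c_\nu J$ with constants $c_\nu>0$.*

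*(c) Two collocated players: $N=2$, $U_\nu=\mathbb R$, $B_\nu t=tb_\nu$ and $J_\nu^1=\langle b_\nu,\cdot\rangle$ with $b_\nu\in K^+$.*

*Then $\mathcal E_c(f)$ consists of one point $u^*(f)$ for every $f\in Y^*$. The map $u^*$ is a continuous branch, and every continuous branch is a restriction of it. Every family $u_\gamma\in\mathcal E_\gamma(f)$ converges to $u^*(f)$.*

*In case (a), for every $f$ there are also $f_n\to f$ with $\mathcal E(f_n)=\{u^*(f_n)\}$. So no equilibrium other than $u^*(f)$ survives all small perturbations of the load.*

*Proof.* Suppose that $\mathcal E_c(f)$ has at most one element for every $f$. Then Lemma 3 gives existence, continuity and convergence, and Theorem 8 gives the uniqueness of the branch. We verify this supposition in each case.

(a) For $u\in\mathcal E(f)$ put $w=f+Bu$ and $g_\nu=DJ^1_\nu(S(w))$. We have $u_\nu=-B_0^*q_\nu/\alpha_\nu$ with $q_\nu=T_{m_\nu}g_\nu$. Let
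$$
\bar J:=\sum_\nu\frac{J^1_\nu}{\alpha_\nu},\qquad\bar g:=\sum_\nu\frac{g_\nu}{\alpha_\nu},\qquad\bar q:=\sum_\nu\frac{q_\nu}{\alpha_\nu}.
$$
Then $\bar q\in\partial(\bar J\circ S)(w)$. Hence $v:=\sum u_\nu=-B_0^*\bar q$ minimizes the strongly convex functional
$$
\bar J(S(f+B_0v))+\tfrac12\|v\|^2.\tag{9}
$$
So $w$ and the $g_\nu$ are the same for all equilibria. Since $B_0^*$ is injective, so is $\bar q$. If the measure is common, then $T_m\bar g=\bar q$, and Lemma 14 in the Appendix shows that this determines every $T_mg_\nu$.

For the last assertion take the loads $f_n$ of Theorem 9(ii). All equilibria for $f_n$ share the same strictly complementary $w$, so they coincide by (4).

(b) If $u\in\mathcal E_c(f)$, then $u_\nu=R_\nu(c_\nu q)$ with a single $q\in\partial(J\circ S)(w)$. So $u$ minimizes the strongly convex functional $J(S(f+Bu))+\sum J_\nu^2(u_\nu)/c_\nu$ over $U_{\rm ad}$.

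(c) Let $u,u'\in\mathcal E_c(f)$, with arguments $w,w'$ and operators $T,T'$, and suppose that $a:=u-u'\ne0$. The matrix $M_{\nu\kappa}:=\langle b_\nu,(T-T')b_\kappa\rangle$ is symmetric. The monotonicity of $\partial\langle b_\nu,S\rangle$ and the strong convexity of $J^2_\nu$ give
$$
(Ma)_\nu\ge0,\qquad a_\nu M_{\nu\nu}<0\ \text{ whenever }a_\nu\ne0 .
$$
If $a_1a_2<0$, this yields both $M_{12}a_2>0$ and $M_{12}a_1>0$, which is impossible. After relabelling we may therefore assume $a_1>0$ and $a_2\ge0$.

Put $q=Tb_1$ and $q'=T'b_1$. By (2),
$$
S(w)-\psi\ge S(w)-S(w')\ge T'(w-w')\ge a_1q'\ge0,
$$
so $q'$ vanishes quasi-everywhere on $\mathcal A(w)$. By (1) we then have $\langle b_1+\Delta q,q'\rangle=0$, and
$$
M_{11}=\langle b_1+\Delta q',q\rangle-\langle b_1+\Delta q,q'\rangle\ge0 .
$$
This contradicts $a_1M_{11}<0$. ∎

### 5.2 Sharpness of the Results

In all examples $N=2$, $J_\nu^2=\frac12\|\cdot\|^2$ and $J_\nu^1(y)=\int g_\nu y\,dx$ with $g_\nu\ge0$ and $g_1+g_2=1$. The sets $U^\nu_{\rm ad}$ are balls so large that they are inactive. The first example answers the question left open in [HS20].

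**Example 11** (Equilibria without a common measure). Let $\psi=0$ and $g_\nu\ge c>0$, and let $B_\nu$ be the embedding of $L^2(\Omega)$ into $H^{-1}(\Omega)$. Take $f=\tau/2$. For any measurable $s$ with $|s|\le c/4$ put
$$
q_1:=G(g_1/2+s),\qquad q_2:=G(g_2/2-s).
$$
Then $f-q_1-q_2=0$, and $q_\nu\in\partial\langle g_\nu,S\rangle(0)$ by (1). Hence $u=-(q_1,q_2)$ is an equilibrium, and $\mathcal E(f)$ is infinite-dimensional.

By Theorem 10(a), exactly one equilibrium has a common measure. Since $T_m1=\tau/2$ for $m=\tau^{-1}dx$, it is given by
$$
-\Delta u^*_\nu+u^*_\nu/\tau=-g_\nu .
$$

Each equilibrium of the family above continues affinely to the loads $f+Gs'$ with $|s'|\le c/2$: add $Gs'/2$ to both $q_\nu$. So continuity under such regular perturbations of the load would not suffice in Theorem 8.

**Example 12** (The other two converses fail). Let $\Omega$ be a ball with halves $\Omega_1$ and $\Omega_2$. Let $\psi=0$, $g_\nu=\mathbb 1_{\Omega_\nu}$ and $U_\nu=\mathbb R$, and let $B_\nu t$ be the constant function $t$. By self-adjointness,
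$$
\mathcal R(y;p)=-\Big(\int_{\Omega_1}p\,dx,\ \int_{\Omega_2}p\,dx\Big).
$$
Let $p$ be the torsion function of $\Omega_1$, and let $f$ be the constant $c:=\int p\,dx>0$. Since $\partial\sigma(0)=\mathcal P$, both $(-c,0)$ and $(0,-c)$ belong to $\mathcal E_c(f)$.

For constant $w$ the function $p_\gamma(w)$ is radial, so every penalized equilibrium has $u_1=u_2$. As in (9), the sum $u_1+u_2$ is the same for all equilibria of a given load. By Lemma 3(iii), the penalty method therefore converges to $(-c/2,-c/2)$. In particular it misses $(-c,0)$, which has a common measure.

By Theorem 9(ii) and the uniqueness of $u_1+u_2$, both $(-c,0)$ and $(0,-c)$ are limits of the unique equilibria of nearby games. Hence there is no continuous branch around $f$, and the limit of the penalty method does not lie on one.

**Example 13** (Dimension one). Let $\Omega=(-1,1)$, $\psi=-1$ and $g_1=g_2=\frac12$, and let $B_\nu$ be the embedding of $L^2(\Omega)$. The players are identical, so $u_1=u_2$ for every equilibrium with a common measure and for every penalized equilibrium. The characterization (1) remains valid for $d=1$.

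Let $p(f)$ minimize $\sigma(f-v)+\frac12\|v\|^2_{L^2}$, so that $p(f)\in\partial\sigma(f-p(f))$. Monotonicity gives
$$
\|p(f)-p(f')\|_{L^2}^2\le\langle f-f',p(f)-p(f')\rangle .
$$
As $\mathcal P$ is bounded in $Y$, the map $f\mapsto p(f)$ is continuous into $C(\bar\Omega)$.

Put $p_0:=\tau-\frac12G\delta_0$ and $f_0:=p_0-2\delta_0$. Then $S(-2\delta_0)=|x|-1$, with $\xi=0$ and active set $\{0\}$. Since $G\delta_0\le\tau$, we have $p_0\ge\tau/2$, and (1) gives $p(f_0)=p_0$.

Let $f$ be near $f_0$, and write $p=p(f)$. The active set lies in $[-\frac12,\frac12]$, and on this interval $G\mu_p=\tau-p\le\frac34\tau$. Outside it $G\mu_p$ is affine and $\tau$ is concave, so the bound holds throughout $\Omega$. Thus $p\ge\tau/4$, and therefore $\xi=0$. The functions
$$
q_{1,2}:=\tfrac12p\pm\tfrac18G\mu_p
$$
are non-negative, add up to $p$, and satisfy $\frac12+\Delta q_{1,2}=(\frac12\mp\frac18)\mu_p$. By (1), $\Phi(f):=-(q_1,q_2)$ is a continuous branch. Near $f_0$ we have $\mu_p\neq0$ and hence $q_1\ne q_2$. Both conclusions of Theorem 8 fail.

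## 6 Conclusion

For $d\ge2$ and under Assumption 2, the penalty method approximates every branch of equilibria that is continuous in the load on an open subset of $H^{-1}(\Omega)$. The common capacitary measure found by Hintermüller and Stengl is therefore necessary for continuous dependence. In the three classes of Theorem 10 it is also sufficient. Example 12 shows that continuous branches need not exist in general, and we have not characterized the games that possess one.

## A Appendix

**Lemma 14.** *Let $m,m'\in\mathcal M_0$ and $g\in K^+$ satisfy $T_mg=T_{m'}g$. Then $T_mh=T_{m'}h$ for all $h\in K^+$ with $g-h\in K^+$.*

*Proof.* Let $p:=T_mg$. Test both equations for $p$ with $\varphi\min(p,1)$, where $\varphi\in C_c^\infty(\Omega)$. This shows that the finite measures $p\min(p,1)\,m$ and $p\min(p,1)\,m'$ coincide. Hence $m=m'$ on $\{p>0\}$.

The functions $q:=T_mh$ and $q':=T_{m'}h$ lie between $0$ and $p$. So $q-q'$ vanishes off $\{p>0\}$ and is an admissible test function in both of their equations. Subtracting these gives
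$$
\|q-q'\|^2+\int(q-q')^2\,dm=0 .\qquad∎
$$
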